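\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\fut}{\triangleright}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Global Z-transform analysis of linear filters is complete for the
standard rounding model, up to logarithmically many bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stable, time-invariant linear filter network with $m$ rounded
operations and $d$ delays. In the standard model of floating-point
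arithmetic, each operation may commit, at each step, any error within given
relative and absolute bounds. The L1-norms of the transfer functions between
all the operations yield a sound boundedness test and a sound error bound. We
prove that, relative to this model, both overestimate the necessary mantissa
length by only $O(\log(m+d))$ bits, whatever the coefficients. The logarithmic
order is optimal, though our constants are large. The main step is a converse
small-gain theorem, with polynomial loss, for any number of independent real
memoryless time-varying gains.
\end{abstract}

\section{Introduction}
A static analyzer for control software has to bound the variables of numerical
filters, roundoff errors included. Monniaux \cite{Monniaux} showed how to do
this for arbitrary networks of linear elements. The ideal behavior is
described exactly by Z-transforms, and errors are propagated through the
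L1-norms of these transforms. In a feedback loop, errors enlarge the signals,
which in turn enlarge the errors. The analysis succeeds if a certain
nonnegative matrix of norms has spectral radius less than~$1$.

Such an analysis is \emph{sound}: what it proves is true. This paper asks how
\emph{precise} it is. When the test fails, can the errors really accumulate
without bound? When the error bound is too large, would a better analyzer
find a much smaller one, or does the filter need a longer mantissa?

\subsection{The rounding model}
The analysis of \cite{Monniaux}, like many others \cite{Mine}, uses only one
fact about the arithmetic: an operation with exact result $y$ returns $y+e$,
where
\begin{equation}\label{eq:model}
|e|\le u|y|+\alpha .
\end{equation}
Here $u=2^{-p}$ for a mantissa of about $p$ bits, and $\alpha$ accounts for
underflow. We call this the \emph{standard model}. No analyzer based on
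\eqref{eq:model} can report less than the exact worst case over all the errors
that \eqref{eq:model} allows. That worst case is our point of comparison
throughout. We prove no lower bounds for the bit-exact behavior of a given
processor, where some operations happen to be exact.

\subsection{Contributions of the article}
We consider stable time-invariant networks with $m$ operations and $d$ delays.
We study the \emph{global} form of the analysis, in which the feedback
argument of \cite{Monniaux} is applied once, to all operations together
(Sect.~\ref{sec:filters}). The following results hold in the standard model.
\begin{itemize}
\item If the test fails at roundoff $u$, then the variables are unbounded at
  roundoff $\Lambda u$, where $\Lambda$ is a polynomial in $m$ and $d$
  (Theorem~\ref{thm:main}, proved in
  Sect.~\ref{sec:witness}--\ref{sec:loops}).
\item The error bound computed for $p+O(\log(m+d))$ bits is at most the exact
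  worst-case error for $p$ bits (Theorem~\ref{thm:error}). The latter is
  counted as infinite if some variable is unbounded.
\item For rational coefficients, the least mantissa length that meets an error
  target can be found in polynomial time, up to $O(\log(m+d))$ bits.
  Ellipsoidal invariants prove boundedness with the same loss
  (Sect.~\ref{sec:consequences}).
\item The test can lose $(\frac14-o(1))\log_2 m$ bits, even with a single
  delay. Composing error bounds block by block, in contrast, can lose
  arbitrarily many bits at fixed size (Sect.~\ref{sec:examples}).
\end{itemize}
The factor $\Lambda$ does not depend on the coefficients. In particular, it is
unaffected by poles close to the unit circle, by ill-conditioning, or by
widely different time constants. Our value of $\Lambda$ is too large to be
informative at 53 bits.

\subsection{Introduction to the difficulty}
Take the second-order filter $o_t=x_t+\beta_1o_{t-1}+\beta_2o_{t-2}$, with
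complex poles near the unit circle. The L1 bound assumes that every error has
maximal size at every step. The model does not allow this: the signal
oscillates, and the relative error vanishes whenever the signal crosses zero.
Nor is it enough to consider constant relative errors. A small constant
error on the product $\beta_1o_{t-1}$ shifts the frequency and leaves the
damping unchanged.

In a network, the errors must travel around a cycle of operations whose
transfer functions may have unrelated frequencies and time constants. Each
operation can pass on an error only while its own signal is large. If every
stage wasted a constant fraction of the time, the loss would be exponential in
$m$. We shall arrange for the wasted fractions to add up instead of
compounding. We shall then close the cycle through its slowest transfer
function, which is insensitive to rare interruptions.

\section{Linear filters with rounding errors}\label{sec:filters}

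\subsection{Notion of network}
A \emph{kernel} is a real sequence $(g_r)_{r\in\bbN}$, identified with its
Z-transform $g(z)=\sum_r g_rz^r$; products of series are convolutions. It is
\emph{stable of order at most $d$} if $g=P/Q$, where $P,Q$ are real
polynomials of degree at most $d$ and $Q$ has no zero in $|z|\le1$. We write
$\|g\|_1=\sum_r|g_r|$. For a matrix $M$ of kernels, $N_1(M)$ is the matrix of
the L1-norms of its entries.

A network is made of adders, multipliers by constants and $d$ unit delays,
with no delay-free cycle. It has an input stream $x$ and an output stream. The
delays initially hold zero, and we assume that the ideal state transition
matrix has spectral radius less than~$1$. Number the $m$ operations in
evaluation order. Let $y_i(t)$ be the exact result of operation $i$ on the
operands that it actually receives at time $t$, and $y_i(t)+e_i(t)$ the value
that it returns. By linearity,
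\begin{equation}\label{eq:system}
y=Fx+Ge,\qquad \text{computed output}-\text{ideal output}=He .
\end{equation}
The matrices $F,G,H$ have dimensions $m\times1$, $m\times m$ and $1\times m$.
Their entries are stable kernels of order at most $d$, and $G(0)$ is strictly
lower triangular. We call any triple with these properties a \emph{system of
size $(m,d)$}.

\subsection{Safety and worst-case error}
An \emph{execution} is a solution of \eqref{eq:system} with
$|e_i(t)|\le u|y_i(t)|+\alpha$ for all $i$ and $t$. For $u>0$, the system is
\emph{$u$-safe} if $y$ is uniformly bounded over all executions with $x=0$ and
$\alpha=1$. By scaling, any $\alpha>0$ gives the same notion. In an unsafe
system, every overflow threshold is exceeded by some execution.

Safety also covers bounded inputs. Let $\|\cdot\|_{[t]}$ be the maximum
absolute value over all coordinates and all times up to $t$. For a $u$-safe
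system there is a constant $C_0$ such that, for every vector of streams $f$,
\begin{equation}\label{eq:forcing}
y=f+Ge,\quad |e|\le u|y|+\alpha
\quad\Longrightarrow\quad
\|y\|_{[t]}\le C_0(\|f\|_{[t]}+\alpha).
\end{equation}
Indeed, $|e|\le u|Ge|+(u\|f\|_{[t]}+\alpha)$ up to time $t$, and we may set
$e=0$ afterwards and rescale.

The \emph{worst-case error} $\gamma(u)$ of a $u$-safe system is the supremum
of $\|He\|_\infty$ over the executions with $\|x\|_\infty\le1$ and $\alpha=0$.
If the system is not $u$-safe, we put $\gamma(u)=\infty$.

\subsection{Bounding the errors}
Let $N=N_1(G)$, and let $\kappa$ be its spectral radius. The analysis tests
whether $u\kappa<1$. If so, it returns
\[
\gamma^\sharp(u)=u\,N_1(H)\,(\Id-uN)^{-1}N_1(F),
\]
and otherwise it returns $\gamma^\sharp(u)=\infty$. Its soundness is the usual
small-gain argument.

\begin{lem}\label{lem:sound}
If $u\kappa<1$, the system is $u$-safe. In all cases,
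$\gamma(u)\le\gamma^\sharp(u)$.
\end{lem}
\begin{proof}
The vector $w=(\|e_i\|_{[t]})_i$ satisfies
$w\le uNw+uN_1(F)\|x\|_\infty+\alpha\mathbf 1$. If $u\kappa<1$, the matrix
$(\Id-uN)^{-1}$ is nonnegative, so
$w\le(\Id-uN)^{-1}(uN_1(F)\|x\|_\infty+\alpha\mathbf 1)$.
\end{proof}

Our main results are the two converses.

\begin{thm}\label{thm:main}
There is an absolute constant $C\ge1$ such that every $u$-safe system of size
$(m,d)$ satisfies
\[
u\kappa<\Lambda(m,d):=C\,m^5(d+1)^{32}.
\]
\end{thm}

\begin{thm}\label{thm:error}
Let $\Lambda=\Lambda(m+1,d+1)$. For every system of size $(m,d)$ and every
$u>0$,
\[
\gamma^\sharp\!\left(\frac{u}{2\Lambda^2}\right)\le\gamma(u)\le\gamma^\sharp(u).
\]
\end{thm}

\section{Witnesses of unsafety}\label{sec:witness}
We shall refute safety by exhibiting a bounded solution of the transposed
system. This solution is allowed to be random, which lets it jump over zero.

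Let $(\calF_t)_{t\in\bbN}$ be a filtration of a probability space. For a
bounded adapted real process $p$ and a stable kernel $g$, put
\[
(g\fut p)(t)=\Ex\Big[\sum_{r\ge0}g_r\,p(t+r)\ \Big|\ \calF_t\Big].
\]
We have $|g\fut p|\le\|g\|_1\sup|p|$. When $p$ is deterministic, the
expectation can be dropped. A \emph{$u$-witness} is a family of bounded
adapted processes $p_1,\dots,p_m$ such that the processes
$q_j=\sum_i G_{ij}\fut p_i$ satisfy
\[
|p_j(t)|\le u\,|q_j(t)|\quad\text{almost surely, for all $j$ and $t$,}
\]
and $\Ex\,q_j(t)\ne0$ for some $j$ and $t$.

\begin{lem}\label{lem:witness}
A $u$-safe system has no $u$-witness.
\end{lem}
\begin{proof}
Suppose that it has one. Then $\Ex\,p_{i_0}(t_0)\ne0$ for some $i_0,t_0$. Let
$f$ be the unit impulse at $(i_0,t_0)$. Put $\delta_j(t)=p_j(t)/q_j(t)$, or
$0$ if $q_j(t)=0$, so that $|\delta_j|\le u$ and $\delta_jq_j=p_j$. Since
$G(0)$ is strictly lower triangular, the equations $y=f+Ge$ and
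$e_j=\delta_jy_j$ define adapted processes.

These processes decay exponentially. To see this, take $\beta>1$, multiply
$y,e,f$ by $\beta^t$ to obtain $\hat y,\hat e,\hat f$, and put
$\hat G(z)=G(\beta z)$. Then
\[
\hat y=\big(\hat f+(\hat G-G)\hat e\big)+G\hat e,\qquad |\hat e|\le u|\hat y|.
\]
For $\beta$ close to $1$, the row sums of $N_1(\hat G-G)$ are at most
$1/(2uC_0)$. Then \eqref{eq:forcing} gives
$\|\hat y\|_{[t]}\le 2C_0\beta^{t_0}$ for all $t$.

We may therefore exchange sums and expectations. As $e_j(t)$ is
$\calF_t$-measurable,
\[
\sum_{i,t}\Ex[p_i(t)(Ge)_i(t)]=\sum_{j,t}\Ex[q_j(t)e_j(t)]
=\sum_{j,t}\Ex[p_j(t)y_j(t)].
\]
Since $y-Ge=f$, this says that $\Ex\,p_{i_0}(t_0)=0$, a contradiction.
\end{proof}

\section{Convolution kernels of bounded order}\label{sec:kernels}
In this section, $g=P/Q$ is a stable kernel of order at most $d$ with
$\|g\|_1=1$, and $D=d+1$. From index $D$ on, the coefficients of $g$ obey the
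recurrence given by $Q$. Hence the Hankel matrix $\calH=(g_{i+j})_{i,j\ge0}$
has rank at most~$D$.

\subsection{Time scale of a kernel}
Split $\bbN$ into the intervals $I_l=\{r:2^l\le r+1<2^{l+1}\}$, $l\ge0$, and
put $\mu_l=\sum_{r\in I_l}|g_r|$. For $l<0$, $I_l$ is empty. A set
$E\subseteq\bbN$ is \emph{$(\eps,\tau)$-sparse} if it contains at most
$\eps\tau$ of any $\tau$ consecutive integers.

\begin{lem}\label{lem:scale}
Let $0<\theta<1/(80D^2)$ and $0<\eps\le1/4$.
\begin{enumerate}
\item[(a)] $\max_{|z|=1}|g(z)|\ge1/(\pi D)$.
\item[(b)] Some $l$ has $\mu_l>\theta$. For the least such $l$, we call
  $\tau(g)=2^l$ the \emph{time scale} of $g$.
\item[(c)] If $E$ is $(\eps,\tau(g))$-sparse, then
  $\sum_{r\in E}|g_r|\le80D^2\theta+24D\eps$.
\end{enumerate}
\end{lem}
Part (a) is known, with a better constant \cite{BoydDoyle}. Estimating dyadic
blocks through the Hankel matrix is also classical \cite{Peller}.

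\begin{proof}
Let $\|\cdot\|$ be the Euclidean operator norm. A finite submatrix $B$ of
$\calH$ has rank at most $D$, so for every matrix $M$ of the same shape,
\begin{equation}\label{eq:trace}
\Big|\sum_{i,j}B_{ij}M_{ij}\Big|\le D\,\|B\|\,\|M\|.
\end{equation}
Moreover, $\|B\|$ is at most the sum of $|g_r|$ over the indices $r$ that
occur in $B$. It is also at most $\max_{|z|=1}|g(z)|$, because $B$ with its
columns reversed is a submatrix of the convolution operator.

Let $\calH_L$ be the leading $L\times L$ block. Take
$M_{ij}=\operatorname{sign}(g_{i+j})/(i+j+1)$ for $i+j<L$, and $M_{ij}=0$
otherwise. The Hilbert matrix $(1/(i+j+1))$ has norm $\pi$, so
\begin{equation}\label{eq:head}
\sum_{r<L}|g_r|\le\pi D\|\calH_L\|\le\pi^2D\max_{r\le2L-2}(r+1)|g_r|.
\end{equation}
The first inequality gives (a) as $L\to\infty$.

Put $\nu_l=\max_{r\in I_l}(r+1)|g_r|$. We claim that
\begin{equation}\label{eq:nu}
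\nu_l\le2D(\mu_{l-2}+\mu_{l-1}+\mu_l+\mu_{l+1}),\qquad \sum_l\nu_l\le6D.
\end{equation}
Let $r$ attain $\nu_l$, and let
$W_l=\{\lfloor r/4\rfloor,\dots,r-\lfloor r/4\rfloor\}$. This set has at least
$(r+1)/2$ elements and lies in $I_{l-2}\cup I_{l-1}\cup I_l$. Sums of two of
its elements lie in $I_{l-2}\cup\dots\cup I_{l+1}$. Apply \eqref{eq:trace} to
the block $W_l\times W_l$, with $M$ the matrix of the permutation
$i\mapsto r-i$ multiplied by the sign of $g_r$. This gives the first claim.
When $l$ ranges over a residue class modulo $3$, the sets $W_l$ are disjoint,
so any finite sum of these matrices $M$ has norm at most $1$. Each class thus
contributes at most $2D$ to $\sum_l\nu_l$, which gives the second claim.

If all $\mu_l$ were at most $\theta$, then \eqref{eq:head} and \eqref{eq:nu}
would give $1\le8\pi^2D^2\theta<1$. This proves (b).

For (c), let $\tau=\tau(g)=2^\ell$. If $\tau<4$, then $E$ is empty. Otherwise
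take $L=\tau/4$. The indices $r\le2L-2$ lie in intervals $I_l$ with
$l\le\ell-2$, for which $\nu_l\le8D\theta$. By \eqref{eq:head}, the indices
$r<L$ contribute at most $80D^2\theta$. The other indices lie in intervals
with $l\ge\ell-2$. There, $|E\cap I_l|\le4\eps2^l$ and $|g_r|\le\nu_l2^{-l}$,
so they contribute at most $4\eps\sum_l\nu_l\le24D\eps$.
\end{proof}

\subsection{Keeping the response away from zero}
We next look for a signal $v$ whose response $g\fut v$ is large. Either the
response can be kept away from zero at all times, or it is nearly a sine wave.
In the second case, $v$ can be switched off around any prescribed phase. Put
\begin{equation}\label{eq:Delta}
\Delta=\frac1{2000D^3},\qquad s=\frac{\Delta}{6000D^3},
\end{equation}
and $Z_\omega(\varphi,w)=\{t\in\bbN:\dist(\omega t-\varphi,\pi\bbZ)\le w\}$.

\begin{lem}\label{lem:source}
At least one of the following holds.
\begin{enumerate}
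\item[(A)] There is a process $v$, adapted to a filtration with $\calF_0$
  trivial, such that $|v|\le1$ and $|g\fut v|\ge s$ at all times.
\item[(B)] There are $\omega,\varphi\in\bbR$ with
  $Z_\omega(\varphi,\Delta)\ne\bbN$ and the following property. For every
  $\psi\in\bbR$, some deterministic $v$ with $|v|\le1$ vanishes on
  $Z_\omega(\psi,2\Delta)$ and satisfies $|g\fut v|\ge s$ outside
  $Z_\omega(\varphi,\Delta)$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Polygons.} Let $n$ be even, and let $z$ belong to the convex hull
$\Pi_n$ of the $n$-th roots of unity. Let $X_t$ be the product of $t$
independent random $n$-th roots of unity of mean $z$, with the natural
filtration. Then $\Ex[X_{t+r}\mid\calF_t]=z^rX_t$. For $v(t)=\Re(\beta X_t)$
with $|\beta|=1$, we get $(g\fut v)(t)=\Re(\beta g(z)X_t)$. Choose $\beta$ so
that $\beta g(z)$ has argument $\pi/2+\pi/n$. Since $n$ is even,
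\begin{equation}\label{eq:polygon}
|g\fut v|\ge|g(z)|\sin(\pi/n)\ge2|g(z)|/n\quad\text{at all times.}
\end{equation}

\emph{Choice of two harmonics.} Let $\omega$ maximize
$h=|g(\e^{\im\omega})|$; by Lemma~\ref{lem:scale}, $h\ge1/(\pi D)$. Let
$\nu=\min_{1\le b\le8D}\dist(b\omega,2\pi\bbZ)$, attained at the integer $b$.
Let $n$ be a multiple of $2b$ with $320D^2\le n\le336D^2$. If $\nu=0$, then
$\e^{\im\omega}\in\Pi_n$, and \eqref{eq:polygon} gives (A). Assume that
$\nu>0$.

The points $\zeta_j=\e^{\im j\omega}$, $1\le j\le8D$, are at mutual distance
at least $2\nu/\pi$. So each of the at most $2d$ zeros of $PQ$ is at distance
less than $\nu/\pi$ from at most one of them. Among the $2d+1$ integers
$M=4,8,\dots,8D-4$, we can thus choose one such that $\zeta_{M-1}$ and
$\zeta_{M+1}$ are both at distance at least $\nu/\pi$ from all these zeros.

Let $\zeta$ be one of these two points. It is within an angle $8D\nu$ of a
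$b$-th root of unity. Its angle $\chi$ to the nearest vertex of $\Pi_n$ is
therefore at most $8D\nu$. Its projection $z$ on the adjacent side satisfies
\[
|z-\zeta|=\cos(\pi/n-\chi)-\cos(\pi/n)\le\frac{\chi\pi}n
\le\frac1{4D}\cdot\frac\nu\pi .
\]
Comparing the linear factors of $P$ and $Q$ at $z$ and at $\zeta$ gives
\[
|g(z)|\ge\Big(1-\frac1{4D}\Big)^{2d}|g(\zeta)|\ge|g(\zeta)|/2 .
\]
If $|g(\zeta)|\ge h\Delta/5$, then \eqref{eq:polygon} gives (A), because
$h\Delta/(5n)\ge s$.

\emph{Both harmonics are weak.} Suppose now that
$|g(\zeta_{M\pm1})|<h\Delta/5$. Given $\psi$, put
\begin{align*}
v^0(t)&=\cos(\omega t)\,\sin^2\!\big(M(\omega t-\psi)/2\big)\\
&=\tfrac12\cos(\omega t)-\tfrac14\cos((M+1)\omega t-M\psi)
 -\tfrac14\cos((M-1)\omega t-M\psi).
\end{align*}
Let $\varphi=\pi/2-\arg g(\e^{\im\omega})$, which does not depend on $\psi$.
Then
\[
|(g\fut v^0)(t)|\ge\tfrac h2|\sin(\omega t-\varphi)|-h\Delta/10 .
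\]
Since $M$ is even, on $Z_\omega(\psi,2\Delta)$ we have
$|v^0|\le M^2\Delta^2\le64D^2\Delta^2\le0.11\,h\Delta$. Let $v$ be $0$ on that
set and $v^0$ elsewhere. Outside $Z_\omega(\varphi,\Delta)$,
\[
|g\fut v|\ge(1/\pi-0.1-0.11)\,h\Delta\ge h\Delta/10\ge s .
\]
Finally, $\nu>0$ implies $\omega\notin\pi\bbZ$. Some $\omega t$ is then at
distance at least $\pi/4$ from $\pi\bbZ$, so $0$ and $t$ cannot both lie in
$Z_\omega(\varphi,\Delta)$. This proves (B).
\end{proof}

\subsection{Relaying an interrupted signal}
Suppose now that the signal must vanish outside a set $S$, and that an
arbitrary known stream $w$ is added to its response. The sum can still be kept
away from zero at almost all the times from which the kernel sees enough
of~$S$.

\begin{lem}\label{lem:relay}
Let $S\subseteq\bbN$, $w:\bbN\to\bbR$ and $\lambda,\eta>0$. Let $\tau$ be a
positive multiple of $\sigma=2^l$, and put
\[
V=\Big\{t\in\bbN:\sum_{r\in I_l,\ t+r\in S}|g_r|\ge\lambda\Big\}.
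\]
There is a deterministic $p:\bbN\to[-1,1]$, zero outside $S$, such that the
set
\[
B=\{t\in V:|w(t)+(g\fut p)(t)|<\eta\}
\]
is $(108D^2\eta/\lambda,\tau)$-sparse.
\end{lem}

\begin{proof}
For $n\ge0$, let $J_n=S\cap[n\sigma,(n+1)\sigma)$ and
$O_n=\bbN\cap((n-1)\sigma,n\sigma]$. We first choose the restriction $\xi_n$
of $p$ to $J_n$ at random.

The vectors $(g_{r-t})_{r\in J_n}$, for $t\le n\sigma$, are rows of $\calH$
restricted to a fixed set of columns. They span a subspace of $\ell^1(J_n)$ of
dimension at most $D$. By Auerbach's lemma, this subspace has a basis of unit
vectors whose coordinate functionals have norm $1$. Extend these functionals,
by the Hahn--Banach theorem, to vectors $\phi_{n,j}\in[-1,1]^{J_n}$. Every
vector $x$ in the subspace satisfies
$\max_j|\langle\phi_{n,j},x\rangle|\ge\|x\|_1/D$. Put
$\xi_n=D^{-1}\sum_jU_{n,j}\phi_{n,j}$, where the $U_{n,j}$ are independent and
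uniform in $[-1,1]$.

Let $t\in O_n\cap V$. Since $t+I_l\subseteq[n\sigma,(n+2)\sigma)$, the vector
$(g_{r-t})_r$ has L1-norm at least $\lambda/2$ on $J_n$ or on $J_{n+1}$. So
one of the variables $U_{n,j}$, $U_{n+1,j}$ has a coefficient of absolute
value at least $\lambda/(2D^2)$ in $\sum_rg_rp(t+r)$. Conditionally on all the
other variables, $t\in B$ has probability at most
$\eps_0=2D^2\eta/\lambda$. Therefore $Y_n=|B\cap O_n|$ has two properties:
\begin{itemize}
\item its expectation is at most $\eps_0\sigma$, for any fixed values of
  $\xi_{n+2},\xi_{n+3},\dots$;
\item it depends only on the $\xi_j$ with $j\ge n-1$.
\end{itemize}

We now use the method of conditional expectations. Fix $n_0$, set $\xi_j=0$
for $j>n_0+1$, and choose $\xi_{n_0+1},\dots,\xi_0$ in this order. When
choosing $\xi_j$, consider the conditional expectations of those of
$Y_{j-1},Y_j,Y_{j+1}$ whose index is in $[0,n_0]$. By Markov's inequality,
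each of them more than triples with probability less than $1/3$. We choose
$\xi_j$ so that none does. Each $Y_n$ is determined after at most three such
steps, so $Y_n\le27\eps_0\sigma$ for all $n\le n_0$.

Let $n_0\to\infty$ along a subsequence on which $p$ converges pointwise. Then
$g\fut p$ converges pointwise too. As $B$ is defined by a strict inequality,
the limit satisfies $Y_n\le27\eps_0\sigma$ for all $n$. Any $\tau$ consecutive
integers meet at most $2\tau/\sigma$ of the sets $O_n$, and the result
follows.
\end{proof}

\section{Feedback loops}\label{sec:loops}
We now prove Theorem~\ref{thm:main}. With $D=d+1$ and $\Delta,s$ as in
\eqref{eq:Delta}, put
\[
\theta=\frac s{320D^2},\quad \eps=\frac s{96D},\quad
\eta=\frac{\eps\theta\Delta}{600m^3D^2},\quad
a=\frac{4m}s,\quad R=\frac{4a}\eta,\quad \Lambda=\frac{4mR}s .
\]
Then $\Lambda$ is a constant multiple of $m^5D^5/(s^4\Delta)$, that is, of
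$m^5D^{32}$. We assume that $u\kappa\ge\Lambda$ and construct a $u$-witness.
By Lemma~\ref{lem:witness}, this suffices.

\subsection{Choice of a cycle}
Consider the directed graph with an edge $i\to j$ of weight $N_{ij}$ whenever
$N_{ij}>0$; loops are allowed. Let $w\ge0$ be an eigenvector of $N$ for
$\kappa>0$. Each $i$ with $w_i>0$ has a successor $j$ with
$N_{ij}w_j\ge\kappa w_i/m$. Following successors, we find a simple cycle whose
weights have geometric mean at least $\kappa/m$. Define
\[
c=\max_{\mathcal C}\Big(R\prod_{(i\to j)\in\mathcal C}N_{ij}\Big)^{1/|\mathcal C|},
\]
where $\mathcal C$ ranges over simple cycles. Since $R\ge1$, we have
$c\ge\kappa/m$, and so
\begin{equation}\label{eq:uc}
uc\ge4R/s .
\end{equation}

Fix a cycle that attains the maximum, and let $k\le m$ be its length. Each of
its edges carries a normalized kernel $G_{ij}/N_{ij}$, which has a time scale
by Lemma~\ref{lem:scale}. Let $\tau$ be the largest of these time scales.
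Rename the indices so that the cycle is $1\to2\to\dots\to k\to1$ and the
\emph{closing edge} $k\to1$ has time scale $\tau$. Write $g^i$ for the
normalized kernel of the edge of the cycle that leaves $i$.

We may replace $G_{ij}$ by $G_{ij}b_i/b_j$ for any positive numbers $b_i$,
since a witness $(p_i)$ for the new matrix gives the witness $(b_ip_i)$ for
the old one. This changes neither the products along cycles nor the $g^i$. We
may thus assume that $N_{i,i+1}=c$ for $1\le i<k$. For $j\le i\le k$, the
definition of $c$ applied to the cycle $j\to\dots\to i\to j$ gives
$Rc^{i-j}N_{ij}\le c^{i-j+1}$. Hence
\begin{equation}\label{eq:back}
N_{ij}\le c/R\quad(1\le j\le i\le k),\qquad N_{k1}=c/R .
\end{equation}
The factor $R$ has made all the backward edges weak. We put $p_i=0$ for $i>k$.

\subsection{Propagation along the cycle}
Apply Lemma~\ref{lem:source} to $g^k$. In case (B), let $\omega,\varphi$ be as
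given there, and write $Z$ for $Z_\omega$. In case (A), put
$\omega=\varphi=0$ and let every set $Z(\cdot,\cdot)$ be empty.

For $i=1,\dots,k$ we shall define a phase $\varphi_i$ and an
$(\eps_i,\tau)$-sparse set $E_i$. The process $p_i$ will vanish outside
\[
S_i=\bbN\setminus(Z_i\cup E_i),\qquad\text{where }
Z_i=Z\big(\varphi_i,\Delta+(i-1)\Delta/m\big).
\]
Start with $\varphi_1=\varphi$, $E_1=\emptyset$ and $\eps_1=0$. Let $i<k$, so
that $m\ge2$. Suppose that $S_i$ and deterministic streams
$p_1,\dots,p_{i-1}$ have been defined.

The kernel $g^i$ has mass greater than $\theta$ on some $I_l$ with
$2^l\le\tau$. Cover $\bbR/\pi\bbZ$ by at most $2m/\Delta$ arcs of half-width
$\Delta/m$, and sort the indices $r\in I_l$ according to $\omega r$. We obtain
a set $A\subseteq I_l$ and a real $\beta$ such that
\[
\mu:=\sum_{r\in A}|g^i_r|\ge\frac{\theta\Delta}{2m},\qquad
\dist(\omega r-\beta,\pi\bbZ)\le\frac\Delta m\quad(r\in A).
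\]
Put $\varphi_{i+1}=\varphi_i-\beta$. If $t\notin Z_{i+1}$ and $r\in A$, then
$t+r\notin Z_i$ by the triangle inequality. Next, let
\[
E'=\Big\{t\in\bbN:\sum_{r\in A,\ t+r\in E_i}|g^i_r|>(1-1/m)\mu\Big\}.
\]
Over $\tau$ consecutive values of $t$, the sums in this definition add up to
at most $\mu\eps_i\tau$. So $E'$ is $(\frac m{m-1}\eps_i,\tau)$-sparse. For
$t\notin Z_{i+1}\cup E'$,
\[
\sum_{r\in I_l,\ t+r\in S_i}|g^i_r|\ge\frac\mu m\ge
\lambda:=\frac{\theta\Delta}{2m^2}.
\]
Apply Lemma~\ref{lem:relay} to $g^i$ and $S_i$, with
$w=c^{-1}\sum_{j<i}G_{j,i+1}\fut p_j$. It gives a deterministic $p_i$, with
$|p_i|\le1$ and $p_i=0$ outside $S_i$, and a set $B$. Put $E_{i+1}=E'\cup B$.
Since $G_{i,i+1}=cg^i$, we have
\begin{equation}\label{eq:forward}
\Big|\sum_{j\le i}G_{j,i+1}\fut p_j\Big|\ge c\eta\quad\text{on }S_{i+1},
\end{equation}
and we may take $\eps_{i+1}=\frac m{m-1}\eps_i+108D^2\eta/\lambda$.

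This completes the induction. Since $(\frac m{m-1})^{m-1}\le\e$,
\[
\eps_k\le\frac{108\,\e\,mD^2\eta}\lambda\le
\frac{600m^3D^2\eta}{\theta\Delta}=\eps .
\]
If $k=1$, there is no step to perform and $\eps_k=0$.

\subsection{Closing the loop}
Let $v$ be given by Lemma~\ref{lem:source} for $g^k$, with $\psi=\varphi_k$ in
case (B). In both cases, $v$ vanishes on $Z_k$, and $|g^k\fut v|\ge s$ on
$S_1$. Put
\[
p_k=a\,v\,\mathbf 1_{\bbN\setminus E_k},
\]
which is adapted and vanishes outside $S_k$. For each $t$, the set
$\{r\in\bbN:t+r\in E_k\}$ is $(\eps,\tau)$-sparse, and $\tau$ is the time
scale of $g^k$. By Lemma~\ref{lem:scale}(c),
\[
|g^k\fut(v\mathbf 1_{E_k})|\le80D^2\theta+24D\eps=s/2 .
\]
So $|g^k\fut p_k|\ge as/2=2m$ on $S_1$.

Each $p_j$ with $j\le k$ is bounded by $a$ and vanishes outside $S_j$. It is
thus enough to check that $u|q_j|\ge a$ on $S_j$. For $j=1$, \eqref{eq:back}
and \eqref{eq:uc} give, on $S_1$,
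\[
u|q_1|\ge\frac{uc}R\,\big(2m-(k-1)\big)\ge\frac{4m}s=a .
\]
For $2\le j\le k$, the terms $G_{ij}\fut p_i$ with $i\ge j$ contribute at most
$(m+a)c/R\le c\eta/2$ to $q_j$, by \eqref{eq:back}. Then \eqref{eq:forward}
gives, on $S_j$,
\[
u|q_j|\ge uc\eta/2\ge8a/s\ge a .
\]
Finally, $q_1(t)$ is a nonzero constant for $t=0$ in case (A), and for any $t$
in the nonempty set $S_1$ in case (B). So $(p_i)$ is a $u$-witness, and
Theorem~\ref{thm:main} is proved.\qed

\section{Error bounds, mantissa lengths and invariants}\label{sec:consequences}

\subsection{Error bounds}
Following a standard device of robust control \cite{KhammashPearson}, we feed
the output error back to the input through a fictitious operation.

\begin{proof}[Proof of Theorem~\ref{thm:error}]
The upper bound is Lemma~\ref{lem:sound}. For the lower bound, we may assume
that $\gamma(u)$ is finite, so that the system is $u$-safe. Take
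$\Gamma>\gamma(u)$, add an index $0$, and consider
\[
\tilde G=\begin{bmatrix}0&zH/(2u\Gamma)\\F&G\end{bmatrix}.
\]
This matrix defines a system of size $(m+1,d+1)$. We show that it is $u$-safe.

An execution of it with $\alpha=1$ yields an execution $e$ of the original
system with input $x=e_0$. Write $e_i=\delta_iy_i+a_i$, with $|\delta_i|\le u$
and $|a_i|\le1$. Once the streams $\delta_i$ are fixed, $e$ is linear in
$(x,a_1,\dots,a_m)$. So it is the sum of an execution with input $x$ and
$\alpha=0$, and of one with input $0$ and $\alpha=1$. By causality,
$\|He\|_{[t]}\le\Gamma\|x\|_{[t]}+C_1$ for a constant $C_1$. The constraint on
$e_0$ now gives
\[
\|x\|_{[t]}\le\tfrac12\|x\|_{[t]}+\frac{C_1}{2\Gamma}+1 .
\]
Hence $x$ and $He$ are uniformly bounded, and so is $y$ by
\eqref{eq:forcing}.

Put $v=u/\Lambda$. By Theorem~\ref{thm:main}, $vN_1(\tilde G)$ has spectral
radius less than $1$. So does its principal submatrix $vN$. Thus
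\[
0<\frac{\det(\Id-vN_1(\tilde G))}{\det(\Id-vN)}
=1-\frac{v\,\gamma^\sharp(v)}{2u\Gamma},
\]
that is, $\gamma^\sharp(v)<2\Lambda\Gamma$. Now $\gamma^\sharp$ is a power
series with nonnegative coefficients and no constant term. Therefore
$\gamma^\sharp(v/(2\Lambda))<\Gamma$. Let $\Gamma$ decrease to $\gamma(u)$.
\end{proof}

\subsection{Computation of the mantissa length}
Summing a kernel term by term can take exponential time when a pole is very
close to the unit circle. For our purpose, a rough estimate of its norm is
enough.

\begin{cor}
Given a stable network with rational coefficients and a rational
$\gamma_0>0$, let $p^*$ be the least $p\in\bbN$ with
$\gamma(2^{-p})\le\gamma_0$. One can compute in deterministic polynomial time
an integer $p$ with $p^*\le p\le p^*+O(\log(m+d+1))$.
\end{cor}
\begin{proof}
Let $\Phi(g)^2=\sum_r(r+1)g_r^2$, the squared Frobenius norm of the Hankel
matrix of $g$. The rank bound and \eqref{eq:head} give
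$\Phi(g)/\sqrt D\le\|g\|_1\le\pi D\,\Phi(g)$. Each kernel of the network has
the form $g_r=c^TA^{r-1}b$ for $r\ge1$, where $A$ is the transition matrix.
With $K=(\Id-A\otimes A)^{-1}$,
\[
\Phi(g)^2=g_0^2+(c\otimes c)^T(K^2+K)(b\otimes b).
\]
We thus obtain, in polynomial time, rational upper bounds on all the L1-norms
that are exact within a factor $\beta=O(D^{3/2})$. Substituting them in
$\gamma^\sharp$ gives a function $\bar\gamma$ with
$\gamma^\sharp(u)\le\bar\gamma(u)\le\gamma^\sharp(\beta^2u)$.

Try $p=0,1,\dots$ until $\bar\gamma(2^{-p})\le\gamma_0$. Each trial is
rational linear algebra, since a nonnegative matrix $M$ has spectral radius
less than $1$ exactly when $\Id-M$ has a nonnegative inverse. There are
polynomially many trials, because the norm bounds have polynomial bit length.
By Theorem~\ref{thm:error},
$p^*\le p\le p^*+\lceil\log_2(2\Lambda^2\beta^2)\rceil$.
\end{proof}

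\subsection{Ellipsoidal invariants}
Many analyzers look for a quadratic inductive invariant instead of computing
norms \cite{Feret,Roux}. Such invariants exist with the same loss.

\begin{cor}\label{cor:ellipsoid}
Let a $u$-safe system of size $(m,d)$ be given, for zero input, by
$\xi(t+1)=A\xi(t)+Be(t)$ and $y=L\xi+G(0)e$, where $A$ has spectral radius
less than $1$. Put $v=u/\Lambda(m,d)$. There is a positive definite quadratic
form $V$ such that $V(A\xi+Be)<V(\xi)$ whenever $\xi\ne0$ and
$|e_i|\le v|y_i|$ for all~$i$.
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main}, the vectors $w=(\Id-vN)^{-1}\mathbf1$ and
$w'=(\Id-vN^T)^{-1}\mathbf1$ are positive. Let
$W=\operatorname{diag}(\sqrt{w'_i/w_i})$. Schur's test with the vector
$(\sqrt{w_iw'_i})_i$ gives $\|vWNW^{-1}\|<1$. Since $|G_{ij}(z)|\le N_{ij}$,
also $\|vWG(z)W^{-1}\|<1$ for $|z|=1$. By the bounded real lemma
\cite{Rantzer}, this condition and the stability of $A$ yield a positive
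definite $V$ with
\[
V(A\xi+Be)-V(\xi)<\|We\|_2^2-v^2\|Wy\|_2^2\qquad\text{for all }(\xi,e)\ne0 .
\]
The right-hand side is nonpositive when $|e_i|\le v|y_i|$ for all $i$.
\end{proof}

By compactness, $V$ contracts by a uniform factor. For bounded inputs and
fixed $\alpha$, its large sublevel sets are therefore inductive invariants at
roundoff $v$.

The corollary also applies outside arithmetic. Let
$\mathcal A(u)=\{A+\sum_{i\le m}\delta_ib_ic_i^T:|\delta_i|\le u\}$ be a
family of real $d\times d$ matrices, for instance an interval matrix. Suppose
that it is uniformly exponentially stable under arbitrary switching. The
associated system, with $G(0)=0$, is then $u$-safe. Hence
$\mathcal A(u/\Lambda(m,d))$ has a common quadratic Lyapunov function.

\section{Examples}\label{sec:examples}

\subsection{A logarithmic loss is unavoidable}
Let $n=2^k$ with $k$ even. Consider the network with a single delay, holding
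$\xi$, that performs the following at each step:
\begin{enumerate}
\item it makes $n$ copies of $\xi$, by $n$ multiplications by $1$;
\item it applies the Walsh--Hadamard transform, in $k$ layers of sums and
  differences;
\item it multiplies each of the $n$ results by $1/\sqrt n$;
\item it adds them in a balanced tree, multiplies by $1/(2n)$, and stores the
  result.
\end{enumerate}
Counting a difference as one operation, there are $m=(k+3)n$ operations, in
$2k+3$ layers. Follow the Euclidean norm through stages 1--3, and then apply
the Cauchy--Schwarz inequality. The new state is at most
$\frac12(1+u)^{2k+3}|\xi|$ plus a constant multiple of $\alpha$. So the
network is $u$-safe for $u=1/(4k+6)$.

An error in stage 1 reaches each operation of stage 3 with coefficient
$\pm1/\sqrt n$. An error in stage 3 reaches each operation of stage 1, one
step later, with coefficient $1/(2n)$. Hence $\kappa^2\ge\sqrt n/2$, and
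$u\kappa\ge m^{1/4-o(1)}$. The test loses $(\frac14-o(1))\log_2m$ bits, and no
bound in terms of $d$ alone can hold.

Theorem~\ref{thm:main} must depend on $d$ as well. Take $m=1$, $d$ a power of
two, and $G$ equal to $z$ times the Rudin--Shapiro polynomial with $d$
coefficients $\pm1$. Then $\kappa=d$, while $|G|\le\sqrt{2d}$ on the unit
circle. By the bounded real lemma, this system is $u$-safe for
$u<1/\sqrt{2d}$.

\subsection{Serial composition of error bounds}
For two filters in series, the rule of \cite{Monniaux} contains the product of
the error bound of the second filter by the L1-norm of the first. Take
$1/(1-\lambda z)$ followed by $(1-\lambda z)/(1+\lambda z)$, both in direct
form with the numerator applied first. Let $T=1/(1-\lambda)$ be large, and let
$uT$ be smaller than a suitable constant.

On the input $(-1)^t$, a constant relative error $u$ in the last adder of the
second filter changes its steady output by at least $uT^2$. So the rule
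returns at least $uT^3$. In the whole network, however, the first pole is
cancelled before the second is reached. All entries of $F,G,H$ have L1-norm
$O(T)$, and $\gamma^\sharp(u)=O(uT^2)$. The rule thus loses $\log_2T-O(1)$
bits at fixed size. This is why our theorems compose the kernels first and
take norms last.

\section{Related works}
The analysis studied here is the global form of Monniaux's \cite{Monniaux}.
Feret \cite{Feret} gave an abstract domain for first- and second-order
filters, and Roux et al.\ \cite{Roux} compute ellipsoidal invariants in higher
dimension. Volkova, Hilaire and Lauter \cite{Volkova} evaluate L1-norms to any
prescribed accuracy. These works establish upper bounds; they do not compare
them with the exact worst case of the model~\eqref{eq:model}.

Exact converses to small-gain theorems are known when the perturbations are
operators \emph{with memory}. See Dahleh and Ohta \cite{DahlehOhta} and
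Khammash and Pearson \cite{KhammashPearson} for bounded signals, and Megretski
and Treil \cite{MegretskiTreil} and Shamma \cite{Shamma} for signals of finite
energy. In particular, \cite{KhammashPearson} shows that the spectral radius
test is exact when an error may be as large as $u$ times the largest
\emph{past} value of its signal. A rounding error is bounded by the present
value. Theorem~\ref{thm:main} shows that memory is worth at most a polynomial
factor. We know of no published bound for several real memoryless gains that
depends only on $m$ and $d$.

Hinrichsen and Pritchard \cite{HP} compare the stability radii associated with
several classes of perturbations. For a single real gain, Megretski
\cite{Megretski} asked whether the circle criterion is sharp up to an absolute
constant. A statement on circulant matrices that would have implied this was
refuted by him and by Rump \cite{Rump01}. We do not study the best constant
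for a single gain; our concern is the interaction of many.

For constant matrices, Rump \cite{Rump97} bounded the sign-real spectral
radius from below by geometric means along cycles. This is the static
counterpart of Theorem~\ref{thm:main}, and the idea of reducing to one
rescaled cycle comes from there. Applied to an unrolled filter, it gives a
loss that grows with the time horizon. The role of polygons in the spectra of
stochastic matrices, which underlies \eqref{eq:polygon}, goes back to Dmitriev
and Dynkin \cite{DD}.

Ben-Tal and Nemirovski \cite{BenTal} approximate the \emph{quadratic}
stability radius of an interval matrix within a constant factor.
Corollary~\ref{cor:ellipsoid} compares the quadratic radius, in discrete time,
with the true one. Ellipsoids are also known to approximate the joint spectral
radius within a factor $\sqrt d$ \cite{BNT}. That factor applies to the growth
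rate, so it gives no information on the admissible perturbation when the poles
are near the unit circle.

\section{Conclusions and future works}
For stable time-invariant linear networks, no analyzer based on the standard
rounding model can save more than $O(\log(m+d))$ mantissa bits over the global
Z-transform analysis. This holds both for proving boundedness and for meeting
a target on the worst-case error, and the logarithmic order is attained.

Two questions remain open. The exponents in $\Lambda$ are far above the lower
bounds of Sect.~\ref{sec:examples}, and a bound of low degree would make the
result usable at common precisions. It would also be interesting to identify
the networks for which a fixed rounding mode, driven by suitable inputs, comes
close to the worst case of the model.

\end{document}
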